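\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\ep}{\varepsilon}
\newcommand{\df}{\mathsf d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[Equilibria in the weak formulation]
{On the Existence and Regularity of Equilibria for Stochastic Differential
Games with Uniformly Convex Costs in the Weak Formulation}
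\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nash equilibria in the weak formulation are described by systems of quadratic
Backward Stochastic Differential Equations (BSDE). We consider such systems in a
Brownian filtration. The driver is locally Lipschitz and continuous in time, has
the Bensoussan--Frehse structure, and satisfies a one-sided condition that gives
a priori bounds. We prove that a bounded solution exists for every bounded
measurable terminal condition, with no Markov, ellipticity or smallness
hypothesis. The bounded solution is unique when the data are uniformly
continuous in the noise. It is classically and Malliavin differentiable for
smooth Markovian data with suitably bounded derivatives, even if the diffusion
is degenerate. Consequently, an $N$-player game has a Nash equilibrium whenever
each player acts linearly on the drift, pays a time-continuous, uniformly convex
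cost of quadratic growth in its own control, and has a bounded path-dependent
terminal cost. A two-player example shows that, for measurable terminal costs,
the equilibrium need not be unique.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Games with finitely many agents}
Behind a mean-field game there is a game with $N$ agents. In the model of
S\'anchez Morgado and Sierra \cite{SS}, agent $i$ would steer its state along
the vector fields that carry its noise,
\begin{equation}\label{eq:state}
dX^i_t=\sigma(X^i_t)\alpha^i_t\,dt+\sigma(X^i_t)\circ d\tilde W^i_t ,
\end{equation}
and would minimize
\begin{equation}\label{eq:mfcost}
\E\Big[\int_0^TL(X^i_t,\alpha^i_t,\mu^N_t)\,dt+g(X^i_T,\mu^N_T)\Big],
\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}.
\end{equation}
The matrix $\sigma$ may be degenerate, and $L$ is uniformly convex and of
quadratic growth in the control. Classical and Malliavin differentiability are
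proved in \cite{SS} for a scalar quadratic BSDE attached to the limit model, in
which the forward equation is decoupled from the backward one. The fully coupled
case is left open there.

For $N$ agents, full coupling turns the scalar equation into a system, and even
the existence of a solution is in question. We settle existence, uniqueness and
regularity for this system, for every $N$ and without monotonicity. Our
constants depend on $N$, and we do not study the limit $N\to\infty$.

\subsection{Formulation of the problem and connection with quadratic systems}
Let $W$ be the canonical $m$-dimensional Brownian motion on the Wiener space
$(\Omega,\cF_T,P)$, with augmented filtration $(\cF_t)_{t\le T}$. We write
$\E_t$ for conditional expectation, $H*W$ for the stochastic integral and $\cE$
for the stochastic exponential. A predictable process $H$ is called BMO if
$\sup_t\|\E_t\int_t^T|H_s|^2ds\|_\infty<\infty$.

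Player $i\in\{1,\dots,N\}$ has a nonempty closed convex set
$\A_i\subset\R^{m_i}$ and a matrix $G_i\in\R^{m\times m_i}$. A \emph{strategy}
is an $\A_i$-valued BMO process $\alpha^i$. If $\A_i$ is compact, every
$\A_i$-valued predictable process qualifies. As in the weak formulation of
\cite{CL}, a profile $\alpha=(\alpha^1,\dots,\alpha^N)$ determines
\begin{equation}\label{eq:game}
\frac{dP^\alpha}{dP}=\cE\Big(\sum_jG_j\alpha^j*W\Big)_T,\qquad
J^i(\alpha)=\E^\alpha\Big[\int_0^TL^i(t,\alpha^i_t)\,dt+\xi^i\Big].
\end{equation}
The costs $L^i$ and $\xi^i$ may depend on the path of $W$. The profile is a
\emph{Nash equilibrium} if no player can lower its cost by changing only its own
strategy. To recover \eqref{eq:state}--\eqref{eq:mfcost}, take
$W=(W^1,\dots,W^N)$, solve $dX^i=\sigma(X^i)\circ dW^i$, and let $G_i$ be the
inclusion of the $i$-th block. An additional block provides a common noise.

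Let $\hat\alpha^i(t,p)$ minimize $L^i(t,a)+a\cdot p$ over $a\in\A_i$. Equilibria
correspond to bounded solutions of
\begin{equation}\label{eq:bsde}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s,
\qquad Y_t\in\R^n,\quad Z_t\in\R^{n\times m},
\end{equation}
with $n=N$ and, denoting the rows of $z$ by $z^i$,
\begin{equation}\label{eq:nash}
f^i(t,z)=L^i\big(t,\hat\alpha^i(t,G_i^Tz^i)\big)
+z^i\cdot\sum_jG_j\hat\alpha^j(t,G_j^Tz^j).
\end{equation}
By a \emph{bounded solution} we mean that $Y$ is continuous, adapted and
bounded, and that $Z$ is predictable with $\int_0^T|Z|^2dt<\infty$ a.s.

The case $n=1$ was solved by Kobylanski \cite{Ko}. Systems appear among Peng's
open problems \cite{Pe}, and some structure is necessary \cite{FR}. The
structure of \eqref{eq:nash} was identified by Bensoussan and Frehse \cite{BF}.
The closest result to ours is that of Xing and \v Zitkovi\'c \cite{XZ}, who solve
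such systems when the data are functions of a uniformly elliptic diffusion.
Their proof rests on H\"older estimates for the associated parabolic system. The
existence result for games in \cite{HLP} is also Markovian.

Outside that setting, the global results known to us require smallness
\cite{Te,HR}, weak interaction \cite{HSZ}, or a diagonal, triangular or other
special form of the driver \cite{HT,JZ,Ja}. They do not cover \eqref{eq:nash}
in general, because of the products between different rows of $z$. Limit
theorems for non-Markovian games, such as \cite{PT}, start from given
$N$-player equilibria.

For locally Lipschitz, time-continuous drivers and bounded terminal conditions,
we remove the Markov property and ellipticity. There are two steps. First, for
data that are uniformly continuous in the noise, we replace the H\"older
estimate by a hole-filling inequality in time and an induction on the BMO norm.
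Second, for measurable data, where uniqueness fails, we construct a minimal
process of compact sets along which the equation can be solved approximately.
Minimality then lets us choose approximate solutions that form a Cauchy
sequence.

Several tools are borrowed. The Lyapunov function comes from \cite{BF,XZ},
hole-filling from Widman \cite{Wi}, and the resampling of the noise from Geiss
and Ylinen \cite{GY}. Comparing two solutions through a convex function goes
back to work on manifold-valued martingales \cite{Ke}. Our set-valued processes
are relatives of the self-generating sets of \cite{APS} and the set values of
\cite{FRZ}. The last approximation is modelled on the abstract Mittag-Leffler
theorem.

Section \ref{sec:results} states the theorems and Section \ref{sec:review}
lists the known facts that we use. Section \ref{sec:prelim} contains the basic
inequalities, and Section \ref{sec:proofs} the proofs.

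\section{Statement of results}\label{sec:results}

For a function $\varphi(y,z)$ put
$\|\varphi\|=\sup_{y,z}|\varphi(y,z)|/(1+|z|^2)$. We write
$f_t=f(t,\omega,\cdot,\cdot)$ and
\[
Q_i(z)=|z^i||z|+\sum_{j<i}|z^j|^2 .
\]

\begin{assumption}\label{A1}
The terminal condition $\xi$ is bounded and $\cF_T$-measurable, and $f$ is
progressively measurable. There are a constant $K\ge1$, a nondecreasing function
$\kappa\ge0$ with $\kappa(r)/r^2\to0$ as $r\to\infty$, and a finite set
$\cR\subset\R^n$ whose nonnegative combinations fill $\R^n$, such that for all
values of the arguments:
\begin{enumerate}[(i)]
\item $|f(t,y,z)-f(t,y',z')|\le K(1+|z|^2+|z'|^2)|y-y'|+K(1+|z|+|z'|)|z-z'|$;
\item $|f^i(t,y,z)|\le KQ_i(z)+\kappa(|z|)$ for $i=1,\dots,n$;
\item $v\cdot f(t,y,z)\le K+K|v^Tz|(1+|z|)$ for $v\in\cR$;
\item for every $\omega$, the map $t\mapsto f_t$ is continuous for $\|\cdot\|$.
\end{enumerate}
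\end{assumption}

Conditions (ii) and (iii) are versions of the Bensoussan--Frehse condition and
of the weak a priori boundedness condition of \cite{XZ}.

\begin{thm}[Existence]\label{thm:exist}
Under Assumption \ref{A1}, system \eqref{eq:bsde} has a bounded solution. For
every bounded solution, $Z$ is BMO.
\end{thm}

Let $W'$ be an independent copy of $W$. For $t\le t'$, let $W^{t,t'}$ be the
Brownian motion that has the increments of $W'$ on $[t,t']$ and those of $W$
elsewhere. For a functional $\Phi$ of the path, put
$\Phi^{t,t'}=\Phi(W^{t,t'})$.

\begin{defn}\label{def:uc}
The data $(\xi,f)$ are \emph{uniformly continuous in the noise}, with modulus
$\rho$, if $\rho(\delta)\to0$ as $\delta\to0$ and, for all $t\le t'$,
\[
\E_t\Big[\Big(|\xi-\xi^{t,t'}|+\sup_s\|f_s-f_s^{t,t'}\|\Big)^4\Big]^{1/2}
\le\rho(t'-t)\quad\text{a.s.}
\]
\end{defn}

\begin{rem}\label{rem:sde}
Let $X$ solve
\begin{equation}\label{eq:sde}
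dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s
\end{equation}
in $\R^d$, with $b,\sigma$ Lipschitz and $\sigma$ bounded. The
Burkholder--Davis--Gundy and Gronwall inequalities give
$\E_t\sup_s|X_s-X_s^{t,t'}|^4\le C(t'-t)^2$. Hence Definition \ref{def:uc} holds
when $\xi$ and $f_s$ are bounded, uniformly continuous functions of the path of
$X$, uniformly in $s$. If they are Lipschitz, one can take
$\rho(\delta)=C\delta$. No rank condition on $\sigma$ is involved.
\end{rem}

\begin{assumption}\label{A2}
We have $\xi=g(X_T)$ and $f=F(X_t,y,z)$, where $X$ solves \eqref{eq:sde}. The
functions $b,\sigma,g$ are smooth, their derivatives of every positive order are
bounded, and $\sigma,g$ are bounded. The function $F$ is smooth, satisfies
(i)--(iii) uniformly in $x$, and $|\nabla_xF|\le K(1+|z|^2)$. Each derivative of
$F$ is bounded when $(y,z)$ stays in a bounded set.
\end{assumption}

As usual, $\mathbb L^{1,2}$ is the space of square integrable processes with a
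square integrable Malliavin derivative $D$.

\begin{thm}[Uniqueness and regularity]\label{thm:reg}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item If the data are uniformly continuous in the noise, the bounded solution is
unique, and $\int_0^T|Z|^2dt$ has exponential moments of all orders. If
$\rho(\delta)=C\delta$, then $Z$ is bounded.
\item Under Assumption \ref{A2}, let $(X^{t,x},Y^{t,x},Z^{t,x})$ be the solution
with $X_t=x$, and put $u(t,x)=Y^{t,x}_t$. Then
$u\in C^{1,2}([0,T]\times\R^d;\R^n)$ solves
\[
\partial_tu^i+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2u^i)
+b\cdot\nabla u^i+F^i(x,u,\nabla u\,\sigma)=0,\qquad u(T,\cdot)=g,
\]
and $\nabla u\,\sigma$ is bounded. Moreover $Y_s=u(s,X_s)$ and
$Z_s=(\nabla u\,\sigma)(s,X_s)$, their components belong to $\mathbb L^{1,2}$,
and $(D_sY_s)$ is a version of $Z$.
\end{enumerate}
\end{thm}

\begin{assumption}\label{A3}
For each $i$, the cost $\xi^i$ is bounded and $\cF_T$-measurable. The cost $L^i$
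is progressively measurable and $C^2$ in $a\in\R^{m_i}$, with
\[
K^{-1}I\le\nabla^2_{aa}L^i\le KI,\qquad |L^i(t,0)|+|\nabla_aL^i(t,0)|\le K .
\]
For every $\omega$, the map $t\mapsto L^i(t,\cdot)$ is continuous for the norm
$\sup_a|\cdot|/(1+|a|^2)$, which we also denote by $\|\cdot\|$.
\end{assumption}

\begin{thm}[Nash equilibria]\label{thm:game}
Let Assumption \ref{A3} hold, with $N$ and $T$ arbitrary.
\begin{enumerate}
\item The game \eqref{eq:game} has a Nash equilibrium.
\item It is unique if every pair $(\xi^i,L^i)$ is uniformly continuous in the
noise.
\item Suppose that $\A_i=\R^{m_i}$, $\xi=g(X_T)$ and $L^i=L^i(X_t,a)$, with
$b,\sigma,g$ as in Assumption \ref{A2}. Suppose that $L^i$ is smooth, that each
of its derivatives is bounded for bounded $a$, and that
\[
|\nabla_xL^i|\le K(1+|a|^2),\qquad|\nabla^2_{xa}L^i|\le K(1+|a|).
\]
Then Theorem \ref{thm:reg}(2) applies to \eqref{eq:nash}. The unique equilibrium
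is the bounded feedback $\hat\alpha^i(x,G_i^T\sigma^T\nabla u^i(t,x))$, and the
controlled state equation has a unique strong solution.
\end{enumerate}
\end{thm}

Part (3) covers \eqref{eq:state}--\eqref{eq:mfcost} with smooth data, including
the non-separable example $L=c(x,\mu)|a|^2$ of \cite{SS}. The extra hypothesis
in part (2) cannot be dropped.

\begin{thm}[Non-uniqueness]\label{thm:ex}
Let $N=m=2$, let player $i$ control the drift of $W^i$ with $\A_i=\R$, and let
$L^i=a^2/2$. For every $T>0$ there are terminal costs $\xi^1,\xi^2$ with values
in $\{-10,0\}$ for which the game has two Nash equilibria with different costs.
\end{thm}

\begin{rem}
A bounded progressive process $f_0$, not necessarily continuous, may be added to
the driver in Theorem \ref{thm:exist}. One uses $Y_t+\int_0^tf_0\,ds$ as the
unknown.
\end{rem}

\begin{rem}
The incomplete market equilibria in \cite{XZ} lead to the driver
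\[
f^i=-\tfrac12(z^i_2)^2+\tfrac12\bar z^2-\bar zz^i_1,\qquad
\bar z=\sum_jc_jz^j_1,
\]
where $m=2$, $c_j>0$ and $\sum_jc_j=1$. Condition (iii) holds with
$\cR=\{-e_1,\dots,-e_n,c\}$. Condition (ii) holds in the unknowns
$Y^1-Y^n,\dots,Y^{n-1}-Y^n,Y^n$, and the other conditions survive this linear
change. So this system also has a bounded solution for every bounded $\xi$.
\end{rem}

\section{Review}\label{sec:review}

\subsection{BMO processes}\label{sec: BMO}
If $H$ is BMO, then $\cE(H*W)$ is a uniformly integrable martingale and defines
an equivalent probability. The class of BMO processes is the same under the new
probability \cite{Ka}, and its local martingales are stochastic integrals with
respect to $W-\int H\,dt$.

If $\E_r\int_r^s|H|^2\le\beta$ for all $r\in[t,s]$, Fubini's theorem gives
$\E_t(\int_t^s|H|^2)^k\le k!\,\beta^k$. Therefore
\begin{equation}\label{eq:JN}
\E_t\exp\Big(q\int_t^s|H|^2\Big)\le2\qquad\text{if }q\beta\le\tfrac12 .
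\end{equation}

\subsection{Submartingales and compact sets}
Let $\T$ be the set of dyadic multiples of $T$ in $[0,T]$. A stopping time is
\emph{simple} if it takes finitely many values, all in $\T$. We use two facts
from \cite[Chapter VI and Appendix I]{DM}.
\begin{enumerate}
\item[(S1)] A bounded submartingale indexed by $\T$ a.s.\ has one-sided limits
along $\T$ at every time. Its right limits form a c\`adl\`ag submartingale,
which a.s.\ dominates it on $\T$.
\item[(S2)] (Mertens) A bounded optional process $S$ with
$S_\nu\le\E_\nu S_\tau$ for all stopping times $\nu\le\tau$ a.s.\ has left and
right limits everywhere. In particular, $\{t:S_{t+}-S_t>r\}$ is a.s.\ finite for
each $r>0$.
\end{enumerate}

The nonempty compact subsets of a closed ball form a compact metric space for
the Hausdorff distance $d_H$. When we minimize a continuous function over such a
set, for instance to find a nearest point, we take the lexicographically first
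minimizer. This choice is Borel.

\subsection{Lipschitz systems}\label{sec:lip}
If $\xi$ and $f$ are bounded and $f$ is uniformly Lipschitz in $(y,z)$, then
\eqref{eq:bsde} has a unique square integrable solution \cite{PP1}, and $Y$ is
bounded. Suppose in addition that the data are Markovian, that $b,\sigma,g$ are
as in Assumption \ref{A2}, and that $F$ is smooth with all derivatives bounded.
Then the conclusions of Theorem \ref{thm:reg}(2), apart from the bound on
$\nabla u\,\sigma$, are proved in \cite{PP2}. Ellipticity is not required there.

\section{Preliminary results}\label{sec:prelim}

Only (i)--(iii) of Assumption \ref{A1} are used in this section. Put
$\ell=\|\xi\|_\infty\max_{\cR}|v|$ and
\[
\Pi_t=\{y\in\R^n:\ v\cdot y\le\ell+K(T-t)\text{ for all }v\in\cR\}.
\]
These sets are compact and convex, they contain $0$, and $\xi\in\Pi_T$. Fix a
closed ball $\B\supset\Pi_0$ with center $0$ and radius $M$. Unless we say
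otherwise, constants depend only on $n,K,\kappa,M,T$.

\subsection{A Lyapunov function}
For smooth $\psi:\R^n\to\R$, put $\nabla\psi\,z=\sum_i\partial_i\psi\,z^i$ and
\[
\cN\psi=\frac12\sum_{i,j}\partial_{ij}\psi\;z^i\cdot z^j
-K\sum_i|\partial_i\psi|\,Q_i(z).
\]

\begin{lem}[cf.\ \cite{BF,XZ}]\label{lem:h}
There is a smooth function $h$ such that, for $|y|\le2M$ and all $z$,
\[
\cN h\ge|z|^2,\qquad|y|^2\le h(y)\le C|y|^2,\qquad|\nabla h(y)|\le C|y| .
\]
\end{lem}

\begin{proof}
For $k=n+1,\dots,1$ we construct even functions $g_k\ge0$ of $y^k,\dots,y^n$,
and constants $c_k\ge0$, such that for $|y|\le2M$
\[
\cN g_k\ge K|\nabla g_k\,z||z|+\sum_{j\ge k}|z^j|^2-c_k\sum_{j<k}|z^j|^2 .
\]
Start with $g_{n+1}=0$ and $c_{n+1}=0$. Given $g_{k+1}$, let
$a^2=2(c_{k+1}+1)$ and $\psi=\cosh(ay^k)+g_{k+1}$. The two summands depend on
different variables, and
$|a\sinh(ay^k)z^k|\le|\nabla\psi\,z|+|\nabla g_{k+1}z|$. Hence
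\[
\cN\psi\ge\sum_{j\ge k}|z^j|^2-K|\nabla\psi\,z||z|-C\sum_{j<k}|z^j|^2 .
\]
Put $g_k=e^{4K^2\psi}$. Since
$2K^2|\nabla\psi\,z|^2\ge2K|\nabla\psi\,z||z|-\frac12|z|^2$,
\begin{align*}
\cN g_k&=4K^2g_k\big(\cN\psi+2K^2|\nabla\psi\,z|^2\big)\\
&\ge4K^2g_k\Big(K|\nabla\psi\,z||z|+\frac12\sum_{j\ge k}|z^j|^2
-C\sum_{j<k}|z^j|^2\Big).
\end{align*}
This completes the induction, because $4K^2g_k\ge2$. Let $h=g_1-g_1(0)$. Then
$\cN h\ge|z|^2$, so $\nabla^2h\ge2I$. The remaining bounds follow from
$h(0)=0$ and $\nabla h(0)=0$.
\end{proof}

\subsection{Results on approximate solutions}

\begin{defn}
Let $\nu\le\tau$ be stopping times. An \emph{approximate solution} on
$[\nu,\tau]$ is an adapted c\`adl\`ag process $Y$ with values in $\B$ such that
\[
dY_t=-f(t,Y_t,Z_t)\,dt+Z_t\,dW_t+dV_t .
\]
Here $Z$ is predictable, $\int_\nu^\tau|Z|^2<\infty$ a.s., and $V$ is adapted
and c\`adl\`ag with integrable total variation. The total variation of $V$ on
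$(\nu,\tau]$ is the \emph{defect} $\df_{\nu,\tau}(Y)$.
\end{defn}

We use the following operations freely.
\begin{itemize}
\item An $\cF_\nu$-measurable point of $\B$, held constant, has defect at most
$C(\tau-\nu)$.
\item Approximate solutions $Y^1$ on $[\nu,\theta]$ and $Y^2$ on
$[\theta,\tau]$ can be concatenated. The defect is at most the sum of the two
defects and $|Y^1_\theta-Y^2_\theta|$. In particular, a terminal value can be
changed, at a cost equal to the size of the change.
\item Approximate solutions can be pasted along a countable
$\cF_\nu$-measurable partition, provided that the resulting defect is
integrable.
\end{itemize}

\begin{lem}\label{lem:energy}
There is $C_0$ such that, for every approximate solution on $[\nu,\tau]$ and
every $\cF_\nu$-measurable $c\in\B$,
\[
h(Y_\nu-c)+\frac12\E_\nu\int_\nu^\tau|Z|^2
\le\E_\nu\big[h(Y_\tau-c)+C_0(\tau-\nu)+C_0\,\df_{\nu,\tau}(Y)\big].
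\]
\end{lem}

\begin{proof}
Apply It\^o's formula to $h(Y-c)$. The terms coming from $V$, including its
jumps, are bounded by $C|dV|$. By (ii) and Lemma \ref{lem:h}, the rest of the
drift is at least $|Z|^2-C\kappa(|Z|)\ge\frac12|Z|^2-C_0$. Since $h(Y-c)$ is
bounded, localization gives the result.
\end{proof}

\begin{lem}\label{lem:inv}
Let $Y$ be a bounded solution on $[T_0,T_1]\subset[0,T]$. Then $Z$ is BMO on
this interval. If $Y_{T_1}\in\Pi_{T_1}$, then $Y_t\in\Pi_t$ for all
$t\in[T_0,T_1]$.
\end{lem}

\begin{proof}
The first claim is Lemma \ref{lem:energy} for a ball containing the values of
$Y$. For $v\in\cR$, put $H=K(1+|Z|)\,v^TZ/|v^TZ|$, with $0/0=0$. This process is
BMO, and (iii) gives
\[
d(v\cdot Y_t+Kt)\ge v^TZ_t\cdot(dW_t-H_t\,dt).
\]
Thus $v\cdot Y_t+Kt$ is a bounded submartingale under an equivalent probability.
Its terminal value is at most $\ell+KT$.
\end{proof}

The next estimate is the main tool. Its weight involves only one of the two
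solutions.

\begin{lem}\label{lem:rel}
There are constants $\lambda,C$ with the following property. Let $Y,Y'$ be
approximate solutions on $[\nu,\tau]$ for drivers $f,f'$ satisfying
\textup{(i)} and \textup{(ii)}. Put
$w_t=\exp\big(\lambda\int_\nu^t(1+|Z|^2)\big)$, and assume $\E w_\tau<\infty$.
Then
\begin{multline*}
|Y_\nu-Y'_\nu|^2+\E_\nu\int_\nu^\tau|Z-Z'|^2\\
\le C\,\E_\nu\Big[w_\tau\Big(|Y_\tau-Y'_\tau|^2+\sup_s\|f_s-f'_s\|^2
+\df_{\nu,\tau}(Y)+\df_{\nu,\tau}(Y')\Big)\Big].
\end{multline*}
This holds in any filtration in which $W$ is a Brownian motion.
\end{lem}

\begin{proof}
We claim that for every $\ep>0$
\begin{equation}\label{eq:incr}
|f'^{\,i}(t,y,z+\zeta)-f'^{\,i}(t,y,z)|
\le KQ_i(\zeta)+\ep|\zeta|^2+C_\ep(1+|z|)|\zeta| .
\end{equation}
If $|\zeta|\le1+|z|$, this follows from (i). If $|\zeta|>1+|z|$, we bound the
two terms separately by (ii), using
\begin{gather*}
Q_i(z+\zeta)\le Q_i(\zeta)+6|z||\zeta|,\qquad
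\kappa(2|\zeta|)\le\ep|\zeta|^2+C_\ep|\zeta|,\\
|f'(t,y,z)|\le C(1+|z|^2)\le C(1+|z|)|\zeta| .
\end{gather*}

Let $U=Y'-Y$, $\zeta=Z'-Z$ and $\Delta_t=\|f_t-f'_t\|$. By (i),
\[
|f'(t,Y',Z)-f(t,Y,Z)|\le C(1+|Z|^2)(|U|+\Delta_t).
\]
Combine this with \eqref{eq:incr} and Lemma \ref{lem:h}. Apart from the terms
coming from $V$ and $V'$, the drift of $h(U)$ is at least
\[
|\zeta|^2-C|U|\Big(\ep|\zeta|^2+C_\ep(1+|Z|)|\zeta|
+(1+|Z|^2)(|U|+\Delta_t)\Big).
\]
For small $\ep$ and large $\lambda$, this is at least
$\frac12|\zeta|^2-\lambda(1+|Z|^2)(h(U)+\Delta_t^2)$. Hence, up to a local
martingale,
\[
d\big(w\,h(U)\big)\ge\tfrac12|\zeta|^2dt-\Delta_t^2\,dw-Cw\,(|dV|+|dV'|).
\]
We localize and pass to the limit. This is allowed because
$w\,h(U)\le Cw_\tau\in L^1$.
\end{proof}

\section{Proof of results}\label{sec:proofs}

\subsection{Data that are uniformly continuous in the noise}
In this subsection we work on an interval $[T_0,T_1]\subset[0,T]$. The driver
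satisfies (i)--(iii), and the terminal value $\eta\in\Pi_{T_1}$ is
$\cF_{T_1}$-measurable. We assume that $(\eta,f)$ satisfies Definition
\ref{def:uc} for $T_0\le t\le t'\le T_1$. The dependence of the data on
$\cF_{T_0}$ is unrestricted.

\begin{prop}\label{prop:apriori}
For each $q>0$ there is $C_{q,\rho}$ such that every bounded solution satisfies
\begin{equation}\label{eq:exp}
\E_t\exp\Big(q\int_t^{T_1}|Z|^2\Big)\le C_{q,\rho},\qquad T_0\le t\le T_1.
\end{equation}
Moreover, for $T_0\le t\le t'\le T_1$,
\begin{equation}\label{eq:vmo}
\E_t\int_t^{t'}|Z|^2\le C_\rho\big(\rho(t'-t)+t'-t\big).
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{lem:inv}, $Y$ takes values in $\B$. Put
\[
e(t,s)=\E_t\int_t^s|Z|^2,\qquad
\beta([t,s])=\sup_{r\in[t,s]}\|e(r,s)\|_\infty .
\]
Lemma \ref{lem:energy} gives $\beta([T_0,T_1])\le C$.

\emph{Step 1: hole-filling.} Let $t\le t'\le s$. Lemma \ref{lem:energy} with
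$c=\E_tY_s$, followed by orthogonality, gives
\[
e(t,s)\le C\,\E_t|Y_s-\E_{t'}Y_s|^2+C\,\E_t|\E_{t'}Y_s-\E_tY_s|^2+C(s-t).
\]
The first expectation is at most $\E_t|Y_s-Y_{t'}|^2$. By It\^o's formula and
the boundedness of $Y$, this is at most $C\,\E_t\int_{t'}^s(1+|Z|^2)$.

The conditional expectation of $Y_s^{t,t'}$ given $(W_r)_{r\le t'}$ is
$\E_tY_s$. So the second expectation is at most $\E_t|Y_s-Y_s^{t,t'}|^2$, by
Jensen's inequality. Thus, for some $C_1>1$,
\[
e(t,s)\le C_1\Big(e(t,s)-e(t,t')+(s-t)+\E_t|Y_s-Y_s^{t,t'}|^2\Big).
\]
With $\vartheta=1-1/C_1<1$, this reads
\begin{equation}\label{eq:hole}
e(t,t')\le\vartheta\,e(t,s)+(s-t)+\E_t|Y_s-Y_s^{t,t'}|^2 .
\end{equation}

\emph{Step 2: resampling.} We may assume $q\ge2\lambda$. Put $\ep=1/(2q)$. Say
that $s$ has \emph{rank at most $k$} if $[s,T_1]$ can be cut into at most $k$
intervals $I$ with $\beta(I)\le\ep$. The time $T_1$ has rank $0$.

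If $s$ has rank at most $k$, then $\E_s\exp(q\int_s^{T_1}|Z|^2)\le2^k$ by
\eqref{eq:JN}. For $t'\le s$, the process $Y^{t,t'}$ solves on $[s,T_1]$ the
system with data $(\eta^{t,t'},f^{t,t'})$, driven by $W$ itself. Apply Lemma
\ref{lem:rel} on $[s,T_1]$, in the filtration of $(W,W')$, and then the
Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:resample}
\E_t|Y_s-Y_s^{t,t'}|^2\le C\,2^{k/2}\rho(t'-t).
\end{equation}

Let $\chi=(1+\vartheta)/2$ and $\ep_1=(\chi-\vartheta)\ep/2$. Choose
$\delta_k>0$ so that the right side of \eqref{eq:resample} is at most $\ep_1$
when $t'-t\le\delta_k$. Suppose that $s$ has rank at most $k$ and
$0\le s-t\le\ep_1$. By \eqref{eq:hole}, every interval $I\subset[t,s]$ of length
at most $\delta_k$ then satisfies
\begin{equation}\label{eq:drop}
\beta(I)\le\vartheta\,\beta([t,s])+2\ep_1 .
\end{equation}

\emph{Step 3: induction on the BMO norm.} Let $\Phi_0(k)=k+1$. Let
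$\Phi_{j+1}(k)$ be the result of applying $\Phi_j$ to $k$ exactly
$\lceil T/\delta_k\rceil$ times. We claim:
\begin{quote}
if $s$ has rank at most $k$, $0\le s-t\le\ep_1$ and
$\beta([t,s])\le\ep\chi^{-j}$, then $t$ has rank at most $\Phi_j(k)$.
\end{quote}
For $j=0$ this is the definition of rank. Assume the claim for $j$, and let
$\beta([t,s])\le\ep\chi^{-j-1}$. Cut $[t,s]$ into $\lceil T/\delta_k\rceil$
equal intervals. By \eqref{eq:drop}, each of them has
\[
\beta\le\vartheta\ep\chi^{-j-1}+(\chi-\vartheta)\ep\le\ep\chi^{-j}.
\]
Applying the claim for $j$ to these intervals, from right to left, proves the
claim for $j+1$.

Now fix $j$ with $\ep\chi^{-j}$ larger than the a priori bound on
$\beta([T_0,T_1])$. Apply the claim to $\lceil T/\ep_1\rceil$ equal subintervals
of $[T_0,T_1]$. It follows that $T_0$, and hence every later time, has rank at
most a number $k_*$ that depends only on $q$, $\rho$ and the structural
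constants. This proves \eqref{eq:exp}.

Finally, \eqref{eq:vmo} follows from \eqref{eq:hole} and \eqref{eq:resample}
with $s=t'$ and $k=k_*$.
\end{proof}

\begin{prop}\label{prop:lip}
If $\rho(\delta)=C\delta$, there is a bounded solution on $[T_0,T_1]$. Every
bounded solution satisfies $Y_t\in\Pi_t$ and $|Z|\le C_\rho$ a.e.
\end{prop}

\begin{proof}
The bounds follow from Lemma \ref{lem:inv} and from \eqref{eq:vmo}, by Lebesgue
differentiation.

Let $\pi_k$ be the radial projection onto $\{|z|\le k\}$. The driver
$f(t,y,\pi_kz)$ is bounded and uniformly Lipschitz, so the corresponding system
has a bounded solution. Since $\pi_kz$ is a multiple of $z$ by a number in
$[0,1]$, this driver satisfies (i)--(iii) and Definition \ref{def:uc} with the
same constants and modulus as $f$. Hence its solution has $|Z|\le C_\rho$ for
every $k$. For $k\ge C_\rho$ it solves the original system.
\end{proof}

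\subsection{Measurable data}
From now on Assumption \ref{A1} holds in full. Let $\cK$ be the space of
nonempty compact subsets of $\B$. Fix a dense sequence $(y_i)_{i\ge1}$ in $\B$.
For $A\in\cK$ and $y\in\B$, put
\[
h_y(A)=\min_{a\in A}h(a-y),\qquad\Sigma(A)=\sum_{i\ge1}2^{-i}h_{y_i}(A).
\]
The function $h_y(A)$ is jointly continuous and vanishes exactly when $y\in A$.
Thus $A\mapsto(h_{y_i}(A))_i$ is a continuous injection of the compact space
$\cK$, and so a homeomorphism onto its image.

If $A\subset A'$, then $\Sigma(A)\ge\Sigma(A')$, with equality only when $A=A'$.
By compactness, for each $\ep>0$ there is $r>0$ such that
\begin{equation}\label{eq:modulus}
A\subset A',\quad\Sigma(A)-\Sigma(A')\le2r
\quad\Longrightarrow\quad d_H(A,A')\le\ep .
\end{equation}

For a $\cK$-valued process $A$ and an approximate solution $Y$, put
\[
\Gamma^A_{\nu,\tau}(Y)=\df_{\nu,\tau}(Y)+\sup_{\nu\le t\le\tau}\dist(Y_t,A_t).
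\]
The notation $\eta\in A_\tau$ will always include the requirement that $\eta$ be
$\cF_\tau$-measurable.

\begin{defn}
A \emph{tube} is an adapted c\`adl\`ag $\cK$-valued process $A$, with
$A_T=\{\xi\}$, that has the following property. For every stopping time $\tau$,
every $\eta\in A_\tau$ and every $\ep>0$, there is an approximate solution on
$[0,\tau]$ with $Y_\tau=\eta$ and $\E\,\Gamma^A_{0,\tau}(Y)<\ep$.

A \emph{dyadic tube} is an adapted $\cK$-valued family $(A_s)_{s\in\T}$, with
$A_T=\{\xi\}$, that has this property for simple $\tau$ when the supremum in
$\Gamma^A$ is restricted to $\T$.
\end{defn}

\begin{lem}\label{lem:regul}
Let $A$ be a dyadic tube. Then $h_y(A_s)+C_0s$ is a submartingale on $\T$ for
each $y\in\B$. The right limits $A^+_t$ along $\T$, together with
$A^+_T=\{\xi\}$, exist a.s.\ and form a tube. Moreover $A^+_s\subset A_s$ a.s.\
for $s\in\T$.
\end{lem}

\begin{proof}
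Let $s<t$ in $\T$, and let $\eta$ minimize $h(\cdot-y)$ over $A_t$. For an
approximate solution with $Y_t=\eta$, Lemma \ref{lem:energy} gives
\[
h_y(A_s)\le\E_sh_y(A_t)+C_0(t-s)+C\dist(Y_s,A_s)+C_0\E_s\df_{s,t}(Y).
\]
The last two terms can be made arbitrarily small in $L^1$, which proves the
first claim.

Apply (S1) for each $y_i$. It shows that $A^+$ exists and is adapted and
c\`adl\`ag. It also gives $h_y(A_s)\le h_y(A_s^+)$ for all $y$, that is,
$A_s^+\subset A_s$.

Let $\eta\in A^+_\tau$. Let $\tau_k$ be the first multiple of $2^{-k}T$ strictly
after $\tau$, with $\tau_k=T$ if $\tau=T$. The point $\eta_k$ of $A_{\tau_k}$
nearest to $\eta$ converges to $\eta$. Choose approximate solutions $Y^k$ on
$[0,\tau_k]$ that end at $\eta_k$, with tolerance $1/k$ in the definition of a
dyadic tube.

By right continuity, $\dist(Y^k_t,A^+_t)$ for $t\le\tau$ is bounded by the
supremum over dyadic times. Lemma \ref{lem:energy} on $[\tau,\tau_k]$, with
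$c=\eta$, shows that $Y^k_\tau\to\eta$ in $L^2$. It remains to restrict $Y^k$ to
$[0,\tau]$ and change its terminal value to $\eta$.
\end{proof}

\begin{lem}\label{lem:first}
There exists a tube.
\end{lem}

\begin{proof}
By Lemma \ref{lem:regul}, it suffices to show that $A_s=\Pi_s$ for $s<T$, with
$A_T=\{\xi\}$, is a dyadic tube. Let $\tau$ be simple and $\eta\in A_\tau$. Take
a dyadic grid $(t_i)$ containing the values of $\tau$, and put
$\bar f_t=f_{t_i}$ on $[t_i,t_{i+1})$. This driver satisfies (i)--(iii).

We define $\eta_i\in\Pi_{t_i}$ by backward induction. We always set
$\eta_i=\eta$ on $\{\tau=t_i\}$ and $\eta_i=0$ on $\{\tau<t_i\}$. Given
$\eta_{i+1}$, approximate it in $L^1$ by a $\Pi_{t_{i+1}}$-valued Lipschitz
function $\bar\eta_{i+1}$ of finitely many values of $W$ up to time $t_{i+1}$.
This is possible because $\Pi_{t_{i+1}}$ is closed and convex.

Resampling after $t_i$ does not change $f_{t_i}$. So, on $[t_i,t_{i+1}]$, the
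data $(\bar\eta_{i+1},f_{t_i})$ have a linear modulus. Proposition
\ref{prop:lip} provides a solution with $Y_t\in\Pi_t$. On $\{\tau>t_i\}$ we use
this solution and set $\eta_i=Y_{t_i}$.

Concatenation gives an approximate solution $Y$ for $\bar f$ on $[0,\tau]$, with
$Y_t\in\Pi_t$ and $Y_\tau=\eta$. Its expected defect for $\bar f$ is at most
$\sum_i\E|\bar\eta_i-\eta_i|$, which we make smaller than a given $\ep\in(0,1)$.

When $Y$ is viewed as an approximate solution for $f$, the defect increases by
at most $\int_0^\tau\|f_t-\bar f_t\|(1+|Z_t|^2)\,dt$. Let
$\theta=\inf\{t:\|f_t-\bar f_t\|>\ep\}\wedge\tau$. Apply Lemma \ref{lem:energy}
for $\bar f$ on $[0,\tau]$, and also on $[\theta,\tau]$ on the event
$\{\theta<\tau\}$. The expected increase is then at most
\[
C\ep+C\,P(\theta<\tau).
\]
By (iv), the last probability tends to zero with the mesh of the grid.
\end{proof}

A decreasing sequence of tubes need not converge uniformly in time. The next
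proof shows that uniformity can fail only immediately to the right of certain
stopping times. We approach those times by infinitely many backward steps.

\begin{lem}\label{lem:limit}
If $A^1\supset A^2\supset\cdots$ are tubes, there is a tube contained in all of
them.
\end{lem}

\begin{proof}
\emph{Step 1: the candidate.} Put $A^\infty_t=\bigcap_kA^k_t$. By Lemma
\ref{lem:regul}, the processes $h_y(A_t^k)+C_0t$ are c\`adl\`ag submartingales.
They increase to $h_y(A^\infty_t)+C_0t$. By (S1), the right limits of $A^\infty$
along $\T$ define an adapted c\`adl\`ag process $A$, with $A_T=\{\xi\}$. Since
each $A^k$ is right continuous, $A\subset A^\infty$. We show that $A$ is a tube.

Put
\[
S^k_t=\Sigma(A^k_t)+C_0t\quad(k\le\infty),\qquad S_t=\Sigma(A_t)+C_0t .
\]
Then $S^k\uparrow S^\infty\le S$, and $S$ is a c\`adl\`ag submartingale. The
process $S^\infty$ satisfies the hypothesis of (S2), and its right limit is $S$.

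Fix $\ep\in(0,1)$, and take $r$ from \eqref{eq:modulus}. Call $t$
\emph{exceptional} if $S_t-S^\infty_t>r$. By (S2), there are a.s.\ finitely many
exceptional times.

\emph{Step 2: a Dini argument.} Let $\nu\le\nu'$ be stopping times such that
$[\nu,\nu')$ contains no exceptional time. We claim that
\begin{equation}\label{eq:dini}
P\Big(\sup_{\nu\le t<\nu'}d_H(A^k_t,A_t)>\ep\Big)\longrightarrow0
\qquad\text{as }k\to\infty .
\end{equation}
The stopping times $\tau_k=\inf\{t\ge\nu:S_t-S^k_t>2r\}\wedge\nu'$ increase with
$k$. The events $O_k=\{\tau_k<\nu'\}$ decrease to an event $O$. By
\eqref{eq:modulus}, it suffices to show that $P(O)=0$.

Put $\gamma=S_{\nu'}-S^\infty_{\nu'}$ and $\Lambda=\lim_k\E S_{\tau_k}$. For
$l\le k$, right continuity and optional sampling give
\[
2rP(O_k)+\E[\gamma\mathbf 1_{O_k^c}]
\le\E[S_{\tau_k}-S^k_{\tau_k}]\le\E S_{\tau_k}-\E S^k_{\tau_l}.
\]
Let $k\to\infty$. Since $\tau_l$ is not exceptional on $O_l$,
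\[
2rP(O)+\E[\gamma\mathbf 1_{O^c}]\le\Lambda-\E S^\infty_{\tau_l}
\le\Lambda-\E S_{\tau_l}+rP(O_l)+\E[\gamma\mathbf 1_{O_l^c}].
\]
Letting $l\to\infty$ gives $2rP(O)\le rP(O)$, so $P(O)=0$.

\emph{Step 3: one backward step.} Let $\nu\le\nu'$, $\eta'\in A^\infty_{\nu'}$
and $\delta>0$. There are an approximate solution on $[\nu,\nu']$ with
$Y_{\nu'}=\eta'$, and a point $\eta''\in A^\infty_\nu$, such that
\begin{equation}\label{eq:step}
\E\big[\df_{\nu,\nu'}(Y)+|Y_\nu-\eta''|\big]<\delta .
\end{equation}
Indeed, $d_H(A^k_\nu,A^\infty_\nu)\to0$ a.s. So we may use the tube property of
$A^k$ with $k$ large, and let $\eta''$ be the point of $A_\nu^\infty$ nearest to
$Y_\nu$.

If $[\nu,\nu')$ contains no exceptional time, then by \eqref{eq:dini} we can
also require
\begin{equation}\label{eq:near}
P\Big(\sup_{\nu\le t<\nu'}\dist(Y_t,A_t)>2\ep\Big)<\delta .
\end{equation}

\emph{Step 4: concatenation.} Let $\tau$ be a stopping time and
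$\eta\in A_\tau$. Put $\theta_0=0$. Let $\theta_{j+1}$ be the minimum of $\tau$
and the first exceptional time strictly after $\theta_j$. These are stopping
times, by the d\'ebut theorem. Choose $J$ with $P(\theta_J<\tau)<\ep$.

We apply Step 3 countably many times, with values of $\delta$ whose sum is less
than $\ep$. The point $\eta''$ produced by one step is the terminal value for
the next. The first step is on $[\theta_J,\tau]$, with terminal value $\eta$.
For this step we only require \eqref{eq:step}.

Suppose that we have reached a point $\eta_0\in A^\infty_{\theta_{j+1}}$, where
$j<J$. Put
\[
\nu_i=(\theta_j+2^{-i}T)\wedge\theta_{j+1},\qquad i\ge0 .
\]
The intervals $[\nu_{i+1},\nu_i)$ contain no exceptional time. Apply Step 3 to
them in turn, requiring both \eqref{eq:step} and \eqref{eq:near}. This produces
points $\eta_i\in A^\infty_{\nu_i}$.

The first $i$ pieces concatenate to an approximate solution with expected defect
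less than $1$. By Lemma \ref{lem:energy},
$\E\int_{\nu_i}^{\theta_{j+1}}|Z|^2\le C$ uniformly in $i$. Hence the integral
of the driver, the stochastic integral and the finite variation term all
converge a.s.\ as the initial time decreases to $\theta_j$. Therefore $\eta_i$
converges a.s.

The limit is $\cF_{\theta_j}$-measurable, because the filtration is right
continuous. It lies in $A^\infty_{\theta_j}$, because every $A^k$ is right
continuous. With this limit as initial value we have an approximate solution on
$[\theta_j,\theta_{j+1}]$, and we can pass to $j-1$.

After $J$ such stages we have an approximate solution on $[0,\tau]$ with
$Y_\tau=\eta$ and expected defect less than $\ep$. Outside an event of
probability $2\ep$, we have $\theta_J=\tau$ and $\dist(Y_t,A_t)\le2\ep$ on every
interval $(\theta_j,\theta_{j+1})$. This bound extends to the times
$\theta_j<\tau$ by right continuity, and it holds at $\tau$ because
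$\eta\in A_\tau$. Thus $\E\,\Gamma^A_{0,\tau}(Y)\le(3+4M)\ep$.
\end{proof}

\begin{lem}\label{lem:minimal}
There is a tube $A$ such that every tube contained in $A$ is indistinguishable
from $A$.
\end{lem}

\begin{proof}
Put $I(A)=\E\int_0^T\Sigma(A_t)\,dt$. Starting from the tube of Lemma
\ref{lem:first}, choose tubes $A^{k+1}\subset A^k$ with
\[
I(A^{k+1})\ge\sup\{I(A'):A'\subset A^k\text{ is a tube}\}-1/k .
\]
Let $A$ be given by Lemma \ref{lem:limit}. Any tube $A'\subset A$ satisfies
$I(A')\le I(A^{k+1})+1/k\le I(A)+1/k$ for all $k$. Hence $A'_t=A_t$ for almost
every $(t,\omega)$. Both processes are right continuous and equal $\{\xi\}$ at
$T$, so they are indistinguishable.
\end{proof}

By definition, one can move backward from every point of a tube. In a minimal
tube one can also move forward.

\begin{prop}\label{prop:through}
Let $A$ be the tube of Lemma \ref{lem:minimal}. For every stopping time $\tau$,
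every $\eta\in A_\tau$ and every $\ep>0$, there is an approximate solution on
$[0,T]$ with $Y_T=\xi$ and
\[
\E\big[\Gamma^A_{0,T}(Y)+|Y_\tau-\eta|\big]<\ep .
\]
\end{prop}

\begin{proof}
\emph{Step 1: the cost of moving forward.} For $s\in\T$ and $y\in\B$, put
\[
\varphi_s(y)=\essinf_Y\big\{|y-Y_s|+\E_s\Gamma^A_{s,T}(Y)\big\},
\]
where $Y$ ranges over the approximate solutions on $[s,T]$ with $Y_T=\xi$. A
single countable family of $Y$ realizes this infimum for all the $y_i$. We take
the pointwise infimum over that family as our version of $\varphi_s$. It is
bounded and $1$-Lipschitz in $y$.

Let $\tau$ be simple, let $\eta\in\B$ be $\cF_\tau$-measurable, and let
$\delta>0$. By countable pasting, there is an approximate solution on $[\tau,T]$
with $Y_T=\xi$ and
\begin{equation}\label{eq:opt}
|\eta-Y_\tau|+\E_\tau\Gamma^A_{\tau,T}(Y)\le\varphi_\tau(\eta)+\delta
\quad\text{a.s.}
\end{equation}
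The tube property at time $T$ shows that $\min_{A_s}\varphi_s=0$ a.s.

\emph{Step 2: $\varphi_s$ vanishes on $A_s$.} Fix $a>0$, and let $B_s$ be the
closure of $\{y\in A_s:\varphi_s(y)<a\}$. It is the Hausdorff limit of the
nonempty compact sets $A_s\cap\{\varphi_s\le a'\}$ as $a'\uparrow a$. In
particular it is $\cF_s$-measurable. Also $B_T=\{\xi\}$. We claim that $B$ is a
dyadic tube.

Let $\tau$ be simple and $\eta\in B_\tau$. A small change of terminal value has
a small cost, so we may assume that $\varphi_\tau(\eta)\le a-2\delta$ for a
constant $\delta>0$. Let $Y^2$ be given by \eqref{eq:opt}. Let $Y^1$ be an
approximate solution on $[0,\tau]$ with $Y^1_\tau=\eta$, and put
\[
N_t=\E_t\Gamma^A_{0,\tau}(Y^1).
\]
Since $A$ is a tube, we can make $\E N_T$ as small as we like. By Doob's
inequality, $\sup_tN_t$ is then small in probability.

Fix $s\in\T$ and work on $\{s<\tau\}$. The point $\bar y$ of $A_s$ nearest to
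$Y^1_s$ satisfies $|\bar y-Y^1_s|\le N_s$. Using the concatenation of $Y^1$ and
$Y^2$ as a competitor, we get
\[
\varphi_s(\bar y)\le2N_s+a-\delta .
\]
On $\{\sup_tN_t<\delta/2\}$ we therefore have $\bar y\in B_s$. So, on this
event, $\dist(Y^1_s,B_s)\le\sup_tN_t$ for all dyadic $s\le\tau$. As distances
are bounded by $2M$, this proves the claim.

By Lemma \ref{lem:regul}, $B^+$ is a tube. It is contained in $A$, so it equals
$A$. Hence $A_s=B^+_s\subset B_s$, which gives $\varphi_s\le a$ on $A_s$. Since
$a>0$ is arbitrary, $\varphi_s=0$ on $A_s$.

\emph{Step 3: conclusion.} Let $\tau$ be any stopping time and $\eta\in A_\tau$.
Take simple stopping times $\tau_k\downarrow\tau$, and let $\eta_k$ be the point
of $A_{\tau_k}$ nearest to $\eta$. We concatenate three pieces.
\begin{itemize}
\item On $[0,\tau]$, use the tube property with terminal value $\eta$.
\item On $[\tau,\tau_k]$, hold $\eta$ constant.
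\item On $[\tau_k,T]$, use \eqref{eq:opt} for $\eta_k$, where
$\varphi_{\tau_k}(\eta_k)=0$.
\end{itemize}
Since $A$ is right continuous, the cost of the middle piece and $|\eta_k-\eta|$
tend to zero in $L^1$. The expected costs of the other two pieces are
arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $A$ be the minimal tube, and put $\ep_k=8^{-k}e^{-\lambda(T+2^k)}$. We
construct approximate solutions $Y^k$ on $[0,T]$ with $Y^k_T=\xi$ and
$\E\,\Gamma^A_{0,T}(Y^k)<\ep_k$. The tube property provides $Y^1$. Given $Y^k$,
let
\[
\tau_k=\inf\Big\{t:\int_0^t|Z^k|^2\ge2^k\Big\}\wedge T .
\]
By Lemma \ref{lem:energy}, $P(\tau_k<T)\le C2^{-k}$. Apply Proposition
\ref{prop:through}, with tolerance $\ep_{k+1}$, to the point of $A_{\tau_k}$
nearest to $Y^k_{\tau_k}$. This gives $Y^{k+1}$, and
\[
\E|Y^{k+1}_{\tau_k}-Y^k_{\tau_k}|\le2\ep_k .
\]

Now use Lemma \ref{lem:rel} on $[t\wedge\tau_k,\tau_k]$, with the weight built
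from $Z^k$. This weight is at most $e^{\lambda(T+2^k)}$, so for every $t$
\[
\E|Y^{k+1}_{t\wedge\tau_k}-Y^k_{t\wedge\tau_k}|^2
+\E\int_0^{\tau_k}|Z^{k+1}-Z^k|^2\le C8^{-k}.
\]
By the Borel--Cantelli lemma, a.s.\ for all large $k$ we have $\tau_k=T$ and
\[
\int_0^T\big(|Y^{k+1}-Y^k|^2+|Z^{k+1}-Z^k|^2\big)\,dt\le4^{-k}.
\]
Thus $(Y^k,Z^k)$ converges a.s.\ in $L^2(0,T)$ to a pair $(Y,Z)$, with
$|Y|\le M$.

By (i) and dominated convergence, $f(\cdot,Y^k,Z^k)\to f(\cdot,Y,Z)$ in
$L^1(0,T)$ a.s. The stochastic integrals converge uniformly in probability, and
the defects tend to zero. Hence $Y^k$ converges uniformly in probability to a
continuous adapted version of $Y$ that solves \eqref{eq:bsde}. The BMO property
is part of Lemma \ref{lem:inv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
By Lemma \ref{lem:inv}, all bounded solutions take values in $\B$. Proposition
\ref{prop:apriori} gives the exponential moments. In particular the weight in
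Lemma \ref{lem:rel} is integrable, and that lemma gives uniqueness. The bound on
$Z$ is Proposition \ref{prop:lip}.

Under Assumption \ref{A2}, Remark \ref{rem:sde} gives a linear modulus that does
not depend on $(t,x)$. So $Y^{t,x}$ and $Z^{t,x}$ are bounded uniformly in
$(t,x)$. Multiply $F$ by a smooth, compactly supported function of $(y,z)$ that
equals $1$ on a ball containing their values. The solutions do not change, and
the results recalled in Section \ref{sec:lip} apply. Finally,
$\nabla u\,\sigma$ is continuous, so it inherits the bound on $Z^{t,x}$.
\end{proof}

\subsection{The games}

\begin{proof}[Proof of Theorem \ref{thm:game}]
We first check Assumption \ref{A1} for \eqref{eq:nash}. By uniform convexity,
$\hat\alpha^i(t,\cdot)$ is $K$-Lipschitz and $|\hat\alpha^i(t,p)|\le C(1+|p|)$.
This gives (i), and also
\[
|f^i(t,z)|\le C+C|z^i|(1+|z|).
\]
Hence (ii) and (iii) hold, with $\cR=\{\pm e_1,\dots,\pm e_N\}$.

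Let $a,a'$ be the minimizers for two costs $L,L'$ and the same $p$. Adding the
two inequalities given by uniform convexity, we obtain
\[
K^{-1}|a-a'|^2\le\|L-L'\|(2+|a|^2+|a'|^2).
\]
The corresponding drivers therefore satisfy
$\|f-f'\|\le C\max_i\|L^i-L'^{\,i}\|^{1/2}$. This proves (iv). It also shows
that $(\xi,f)$ is uniformly continuous in the noise in case (2).

Next we identify equilibria with bounded solutions. For a profile $\alpha$, put
\[
Y^i_t=\E^\alpha_t\Big[\xi^i+\int_t^TL^i(s,\alpha^i_s)\,ds\Big].
\]
By Section \ref{sec: BMO}, $Y^i$ is bounded, and there is a BMO process $Z^i$
such that
\begin{equation}\label{eq:eval}
dY^i=-\Big(L^i(t,\alpha^i)+Z^i\cdot\sum_jG_j\alpha^j\Big)dt+Z^i\cdot dW,
\qquad Y^i_T=\xi^i .
\end{equation}
Put $H^i_t(a)=L^i(t,a)+a\cdot G_i^TZ^i_t$. Let $\tilde\alpha$ be a profile that
differs from $\alpha$ at most in its $i$-th component. Taking expectations in
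\eqref{eq:eval} under $P^{\tilde\alpha}$ gives
\begin{equation}\label{eq:verif}
J^i(\tilde\alpha)-Y^i_0
=\E^{\tilde\alpha}\int_0^T\big(H^i_t(\tilde\alpha^i_t)-H^i_t(\alpha^i_t)\big)\,dt .
\end{equation}
In particular $J^i(\alpha)=Y^i_0$.

If $\alpha$ is an equilibrium, take
$\tilde\alpha^i=\hat\alpha^i(\cdot,G_i^TZ^i)$, which is a strategy. Then
\eqref{eq:verif} and strict convexity force $\alpha^i=\tilde\alpha^i$ a.e. So
$(Y,Z)$ solves \eqref{eq:bsde} with the driver \eqref{eq:nash}.

Conversely, a bounded solution has $Z$ in BMO. It satisfies \eqref{eq:eval} with
$\alpha^i=\hat\alpha^i(\cdot,G_i^TZ^i)$, and \eqref{eq:verif} shows that
$\alpha$ is an equilibrium. Parts (1) and (2) now follow from Theorems
\ref{thm:exist} and \ref{thm:reg}.

In case (3), the implicit function theorem shows that $\hat\alpha^i(x,p)$ is
smooth. Its derivatives are bounded for bounded $p$, and
$|\nabla_x\hat\alpha^i|\le C(1+|p|)$. Thus Assumption \ref{A2} holds. The
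resulting feedback is bounded and locally Lipschitz in $x$, uniformly in $t$.
This gives strong existence and uniqueness for the controlled state.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
We compress a war of attrition into $[0,T]$. Let $t_k=T(1-2^{-k})$. Stage
$k\ge1$ is the interval $[t_{k-1},t_k]$. Its \emph{mover} is player $1$ if $k$
is odd, and player $2$ if $k$ is even. The game stops at the end of the first
stage on which the increment of the mover's Brownian motion is nonpositive. This
happens a.s. The mover of that stage has terminal cost $0$, and the other player
has terminal cost $-10$.

Write $z^{ij}$ for the entries of $z$. For $\{i,j\}=\{1,2\}$, the driver is
$f^i=-\frac12(z^{ii})^2-z^{ij}z^{jj}$. Consider a stage with mover $j$. Suppose
that the bounded value $\eta$ at its end depends only on the earlier history and
on the increment of $W^j$. By It\^o's formula,
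\[
Y^j_t=-\log\E_te^{-\eta^j},\qquad
Y^i_t=\frac{\E_t[e^{-\eta^j}\eta^i]}{\E_te^{-\eta^j}}
\]
is a solution on this stage.

In particular, let player $1$ be the mover, and let the value at the end of the
stage be $(u,w)$ if the game continues. The value at the start of the stage is
then
\[
\Psi_1(u,w)=\Big(-\log\frac{1+e^{-u}}2,\ \frac{-10+e^{-u}w}{1+e^{-u}}\Big).
\]
For player $2$ the map is $\Psi_2=\iota\Psi_1\iota$, where $\iota$ exchanges the
coordinates.

Every fixed point $p$ of $\Psi_1\Psi_2$ yields a bounded solution with $Y_0=p$.
While the game continues, use the value $p$ at the start of odd stages and
$\Psi_2(p)$ at the start of even stages. After it stops, put $Y=\xi$ and $Z=0$.
Only finitely many stages are played, so $\int_0^T|Z|^2dt<\infty$ a.s.

Let $(u,w)\in R=[-1,0]\times[-10,-5]$, and put $(u',w')=\Psi_2(u,w)$. Then $u'$
is a convex combination of $u$ and $-10$, with weight at most $e^{-5}$ on $-10$.
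Also $w\le w'\le w+\log2$. Hence
\[
u'\in[-1.1,0],\qquad w'\in[-10,-4].
\]
Since $e^{1.1}<4$, the first coordinate of $\Psi_1(u',w')$ lies in
$[-\log\frac52,0]\subset[-1,0]$. The second is a convex combination of $w'$ and
$-10$, with weight at least $\frac15$ on $-10$, so it lies in $[-10,-5]$.

By Brouwer's theorem, $\Psi_1\Psi_2$ has a fixed point $p\in R$. The point
$p'=\iota\Psi_2(p)$ is also fixed, because $\Psi_2(p')=\iota p$ and
$\Psi_1(\iota p)=p'$. The first coordinate of $p$ is at least $-1$, and that of
$p'$ is at most $-4$. By the proof of Theorem \ref{thm:game}, $p$ and $p'$ are
the cost vectors of two Nash equilibria.
\end{proof}

\section{Conclusions}

Under Assumption \ref{A1}, quadratic systems of Bensoussan--Frehse type are
solvable for every bounded terminal condition. The weak formulation
\eqref{eq:game} therefore has an equilibrium under Assumption \ref{A3}, for any
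number of players. Uniform continuity in the noise selects a single equilibrium,
and uniqueness can fail without it. For the smooth data of Theorem
\ref{thm:game}(3), classical and Malliavin differentiability, which \cite{SS}
establishes for a decoupled scalar equation, hold for the coupled $N$-player
system.

Two limitations remain. Continuity of the driver in time is used only in Lemma
\ref{lem:first}, and we do not know whether it is necessary. The constants in
Proposition \ref{prop:apriori} come from a nested iteration and depend on the
number of equations, so they give no estimate uniform in $N$.

\end{document}
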